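# Frequency polygons and the memory needed to estimate the density of a scanned random field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimation by procedures that scan $n$ observations of a stationary random field $P$ times, in one fixed order, with $B$ bits of memory. The fields take values in $[0,1]$, are polynomially mixing and have bounded bivariate densities. Suppose that the density or its derivative is Lipschitz, that $B\ge\log_2(n+1)$, and that $\sqrt n$ bits of write-only output are allowed. We find the minimax rates of the integrated mean squared error (IMSE) and of the uniform error, and show that frequency polygons attain them. In particular, for Lipschitz derivatives, an IMSE of order $n^{-4/5}$ is possible if and only if $PB$ is at least of order $n^{1/5}\log n$. For periodic Sobolev balls, fixed $P$ and no output tape, we find the exact minimax constant as a function of the memory. It is attained by a series estimator. The lower bounds follow from an asymptotically sharp bound on the Fisher information that a bounded memory can retain from independent observations.

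**Keywords:** random field, frequency polygon, bin width, memory, Fisher information, Pinsker constant.

## 1 Introduction

The argument for the frequency polygon is its economy. It needs only the counts of a histogram, yet its IMSE has the order $n^{-4/5}$ of kernel estimators (Scott (1985)). Carbon (2007) proved this for mixing random fields, together with the uniform rate $(\log n/n)^{1/3}$ for Lipschitz densities. For related results, see Carbon, Garel and Tran (1997), Carbon, Francq and Tran (2010) and El Machkouri (2013). We ask whether a cheaper procedure can be as accurate, and what accuracy remains possible when even the histogram does not fit in memory.

Let $\{X_{\mathbf i}\}$ be a strictly stationary field on $\mathbb Z^N$ with marginal density $f$ on $[0,1]$. It is observed on a rectangle of $n$ sites. The sites are listed in an arbitrary fixed order, and the observations are then written $X_1,\dots,X_n$. Let $\mathcal B(S)$ be the $\sigma$-field generated by the variables at the sites of $S$, and let $\alpha$ be the strong mixing coefficient. We fix $C_0>0$, $C_1\ge4$ and $\rho>2N$.

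**Assumption 1.** For all disjoint finite sets $S,S'$,
$$\alpha(\mathcal B(S),\mathcal B(S'))\le C_0\min\{\operatorname{Card}S,\operatorname{Card}S'\}\operatorname{dist}(S,S')^{-\rho}.$$

**Assumption 2.** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density bounded by $C_1$.

A *$(P,B,\Lambda)$-procedure* reads $X_1,\dots,X_n$ in this order, $P$ times in succession. It has a state in $\{0,1\}^B$, initially zero, and a tape that it cannot read. At each step it changes its state and may append bits to the tape, at most $\Lambda$ in all. Both actions are arbitrary measurable functions of the date, the old state, the current observation and a random element $\omega$ independent of the field. The estimate $\hat f$ is any function of the last state, the tape and $\omega$. Thus only the memory carried from one observation to the next is charged.

Let $f^{(s-1)}$ be Lipschitz, with $s=1$ or $2$. Let $B\ge\log_2(n+1)$ and $\Lambda=\lfloor\sqrt n\rfloor$. We show that the minimax IMSE is of order
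$$n^{-2s/(2s+1)}+\Big(\frac{\log n}{nPB}\Big)^{s/(s+1)},\tag{1}$$
and that, if $\rho\ge4N$, the minimax uniform error is of order
$$\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}+\Big(\frac{\log^2 n}{nPB}\Big)^{s/(2s+2)}.\tag{2}$$
Frequency polygons attain both rates. Over periodic Sobolev balls, with $P$ fixed and $\Lambda=0$, we obtain the exact constant. This extends the theorem of Efroimovich and Pinsker (1982) to bounded memory, and gives the asymptotic number of bits at which their constant becomes attainable.

The closest statistical work is that of Quan and Lin (2022) on one-pass regression. They show that accuracy $\delta$ calls for about $\delta^{-1/s}$ memory units. Their estimator stores real numbers, so the order of the number of bits is not settled there. Zhu and Lafferty (2018) find the exact risk in Gaussian white noise when only the finished estimate has to be stored. In that problem $O(n^{1/(2s+1)})$ bits preserve the rate. By (1), this many bits are too few to *compute* a rate-optimal density estimate in a bounded number of passes. For a scalar mean, see Wu, Wang and Deng (2026).

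Our main tool is Theorem 3.1. Roughly, in a model with $k$ parameters, retaining the Fisher information of one parameter costs $\frac12\log_2(n/k)$ bits, and retaining a fraction of it costs the same fraction. The idea that memory must hold information on every time scale is due to Braverman, Garg and Woodruff (2020). They proved lower bounds of order $\log n$ for the majority of $n$ coin tosses, and of order $k\log n$ for $k$ coins. See also Braverman, Garg and Zamir (2021) and, for several passes, Braverman et al. (2024). What is added here is a bound that is linear in the retained information, however small, and has the exact constant. Linearity gives (1) and (2), and the constant gives the Sobolev result.

The passage from the trace of the Fisher information to risk follows Barnes, Han and Özgür (2020), who treat communication constraints. A cost of $\frac12\log n$ per parameter also appears in Hayashi and Tan (2018). There it pays for locating the parameter in a fixed region, whereas our bound holds at each single parameter value.

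The lower bounds are proved on the independent fields of our classes. We do not treat procedures that change the order of the scan between passes, and we have not optimized the conditions on $\rho$.

Section 2 collects preliminaries, and Section 3 proves the information inequality. The rates (1) and (2) are obtained in Sections 4 and 5, and the exact constant in Section 6. The letters $C,c$ denote positive constants that do not depend on $n$, on the field within its class, or on the procedure.

## 2 Preliminaries

For $s\in\{1,2\}$ and $L>0$, let $\mathcal H_s$ be the class of fields satisfying Assumptions 1 and 2 for which $f^{(s-1)}$ is $L$-Lipschitz on $[0,1]$.

Divide $[0,1]$ into $k\ge2$ equal bins. Let $\nu_j$ be the number of observations falling in bin $j$ among those at a deterministic set of $n'$ sites. This set may depend on $j$. The *frequency polygon* $f_n$ interpolates linearly the values $k\nu_j/n'$ at the midpoints of the bins. Its first and last segments are prolonged to the ends of $[0,1]$.

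The map $f\mapsto\mathbb Ef_n$ is local and bounded, and it reproduces affine functions. Hence, on $\mathcal H_s$,
$$\|\mathbb Ef_n-f\|_\infty\le Ck^{-s}.\tag{3}$$

Write $D=PB/\log_2n$.

**Lemma 2.1** *Suppose that $B\ge\log_2(n+1)$, $k\le 2n^{1/3}$ and $n$ is large. Then a $(P,B,\lfloor\sqrt n\rfloor)$-procedure computes a frequency polygon with $n'\ge cn\min(1,D/k)$.*

**Proof.** The memory holds $\ell=\lfloor B/\lceil\log_2(n+1)\rceil\rfloor\ge1$ counters. Take $r=\lceil k/(\ell P)\rceil$ consecutive segments of the scan, each of length $n'=\lfloor n/r\rfloor$. In each segment of each pass, count up to $\ell$ bins not yet treated, write the counts and reset the counters. $\square$

**Lemma 2.2** *Under Assumptions 1 and 2, the count of a bin over any set $A$ of sites has variance at most $C\operatorname{Card}(A)/k$.*

**Proof.** Assumption 2 gives $f\le C_1$, so each indicator has variance at most $C_1/k$. The covariance of two indicators at distance $t$ is at most $C\min(k^{-2},t^{-\rho})\le Ck^{-1}t^{-\rho/2}$ in absolute value. This is summable over the lattice, since $\rho>2N$. $\square$

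We use three known results. The first is Theorem 4 of Rio (1995), iterated as in Lemma 5.3 of Carbon (2007).

**Lemma 2.3** *Let $U_l$ take values in an interval of length $b_l$, for $1\le l\le q$. On an extension of the probability space there are independent variables $U_l^*$, with $U_l^*$ distributed as $U_l$, such that*
$$\mathbb E|U_l-U_l^*|\le4b_l\,\alpha(\sigma(U_1,\dots,U_{l-1}),\sigma(U_l)).$$

The second is the van Trees inequality (Gill and Levit (1995)).

**Lemma 2.4** *Consider a smooth family of laws on a finite set, with common support and Fisher matrix $\mathcal J(\theta)$. Give the $\theta_j$ independent priors with compactly supported $C^1$ densities and finite Fisher informations $i_j$. Then every estimator satisfies*
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge(\mathbb E\mathcal J_{jj}(\theta)+i_j)^{-1}.$$

The third is the Rademacher–Menshov inequality (Serfling (1970)).

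**Lemma 2.5** *If $\mathbb E(U_{a+1}+\dots+U_b)^2\le K(b-a)$ for $0\le a<b\le n$, then*
$$\mathbb E\max_{b\le n}(U_1+\dots+U_b)^2\le Kn\log_2^2(2n).$$

## 3 Information retained by a bounded memory

In this section $X_1,\dots,X_n$ are i.i.d., $B\ge1$, and $\omega$ is fixed. We write $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms.

The *record* $R$ consists of the states at the ends of the $P$ passes and of the bits written on the tape, with their dates. Let $M_t$ be the $P$-tuple of states held just after reading $X_t$ in the different passes. Let $M_0$ be the tuple of states at the starts of the passes. Both $M_0$ and $M_n$ are functions of $R$. The entropies of $M_t$ and $R$ are at most
$$\beta=PB\log2\qquad\text{and}\qquad\eta=\beta+\Lambda\log(2nP+1),$$
respectively.

**Assumption 3.** The map $\xi:[0,1]\to\mathbb R^k$ satisfies $\mathbb E\xi(X_1)=0$, $\mathbb E(z\cdot\xi(X_1))^2\le|z|^2$ for all $z$, and $|\xi|^2\le\kappa$, where $1\le\kappa\le n$. Its range is covered by at most $n^4$ balls of radius $1/n$ centred in the range.

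Place the indices on the circle $\mathbb Z/n\mathbb Z$. For an arc $(a,b]$ of length at most $n$, let $X_{ab}$ denote its observations. Put
$$W_{ab}=\sum_{t\in(a,b]}\xi(X_t),\qquad\mathcal F_{ab}=\sigma(R,M_a,M_b),$$
$$Y_{ab}=\mathbb E(W_{ab}\mid\mathcal F_{ab}),\qquad V_{ab}=\mathbb E|Y_{ab}|^2.$$
Finally, put $v(\tau)=n^{-1}\sum_aV_{a,a+\tau}$, with $v(0)=0$.

**Lemma 3.1** *Cut the circle into arcs. Given $R$ and the tuples $M_t$ at all the cuts, the observations on different arcs are independent. The conditional law of those on $(a,b]$ is their conditional law given $\mathcal F_{ab}$. Moreover, for $a<b<t\le a+n$,*
$$V_{at}\le V_{ab}+V_{bt},\tag{4}$$
$$\mathbb E(W_{ab}\cdot Y_{at})\ge V_{ab}-\{V_{ab}(V_{ab}+V_{bt}-V_{at})\}^{1/2}.\tag{5}$$
*In particular, $v$ is subadditive.*

**Proof.** Since $R$ determines $M_0$ and $M_n$, we may add the cut $0\equiv n$. Prescribe values for $R$ and for the tuples at the cuts. By induction on the date, these values occur if and only if the following holds for every arc $(a,b]$ and every pass: started in the prescribed state at $a$ and fed $X_{ab}$, the procedure writes the prescribed bits at the prescribed dates and reaches the prescribed state at $b$. This event is a product set. Its factor on $(a,b]$ depends only on the values of $R$, $M_a$ and $M_b$. This proves the first assertion.

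Conditioning on $(R,M_a,M_b,M_t)$ now gives
$$\mathbb E(Y_{ab}\cdot Y_{bt})=\mathbb E(W_{ab}\cdot W_{bt})=0,\qquad Y_{at}=\mathbb E(Y_{ab}+Y_{bt}\mid\mathcal F_{at}).$$
Thus $\Delta=Y_{ab}+Y_{bt}-Y_{at}$ satisfies $\mathbb E|\Delta|^2=V_{ab}+V_{bt}-V_{at}$, which proves (4). Also
$$\mathbb E(W_{ab}\cdot Y_{at})=\mathbb E(Y_{ab}\cdot Y_{at})=V_{ab}-\mathbb E(Y_{ab}\cdot\Delta),$$
and (5) follows from the Cauchy–Schwarz inequality. $\square$

**Lemma 3.2** *For $1\le\tau\le n$,*
$$\frac1n\sum_aI(X_{a,a+\tau};\mathcal F_{a,a+\tau})\le\beta+3\tau\eta/n.$$

**Proof.** Each term is at most $\beta+I(X_{a,a+\tau};R,M_a)$. For $0\le a\le n-\tau$, the tuple $M_a$ is a function of $R,X_1,\dots,X_a$. By independence of the observations,
$$I(X_{a,a+\tau};R,M_a)\le\sum_{t=a+1}^{a+\tau}I(X_t;R\mid X_1,\dots,X_{t-1}).$$
By the chain rule, these bounds add up to at most $\tau\eta$. There remain fewer than $\tau$ values of $a$, and for each of them $I(X_{a,a+\tau};R,M_a)\le\eta+\beta\le2\eta$. $\square$

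**Lemma 3.3** *Let $0<\varepsilon\le1/10$ and $n\ge n_0(\varepsilon)$, and let Assumption 3 hold. Let $a<b\le t\le a+n$, $\sigma=b-a$ and $\tau=t-a\ge\kappa\log^2n$. Then*
$$I(X_{ab};\mathcal F_{at})\ge\frac{\mathbb E(W_{ab}\cdot Y_{at})}{\tau}-e^\varepsilon\frac{\sigma V_{at}}{2\tau^2}-\frac1n.$$

**Proof.** Put $\|z\|_*=\sup_x|z\cdot\xi(x)|$. If $\|z\|_*\le\varepsilon$, then $\log\mathbb Ee^{z\cdot W_{ab}}\le e^\varepsilon\sigma|z|^2/2$. Apply the variational formula for relative entropy to the conditional law of $X_{ab}$. It gives
$$I(X_{ab};\mathcal F_{at})\ge\mathbb E(z\cdot W_{ab})-\tfrac12e^\varepsilon\sigma\,\mathbb E|z|^2$$
for every $\mathcal F_{at}$-measurable $z$ with $\|z\|_*\le\varepsilon$.

Take $z=Y_{at}/\tau$ when $\|Y_{at}\|_*\le\varepsilon\tau$, and $z=0$ otherwise. Since $|W_{ab}\cdot Y_{at}|/\tau\le n^2$, it suffices to show that the second case has probability at most $n^{-3}$.

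For $y$ in the range of $\xi$, the variable $y\cdot\xi(X_1)$ is centred and bounded by $\kappa$, and has variance at most $\kappa$. Bernstein's inequality at the centres of the covering gives
$$\mathbb P(\|W_{at}\|_*>\varepsilon\tau/2)\le2n^4e^{-c\varepsilon^2\log^2n}.$$
We also have $\|W_{at}\|_*\le\kappa\tau$. By the inequalities of Markov and Jensen,
$$\mathbb P(\|Y_{at}\|_*>\varepsilon\tau)\le\frac{2}{\varepsilon\tau}\mathbb E\big(\|W_{at}\|_*-\varepsilon\tau/2\big)_+\le\frac{4n^5}{\varepsilon}e^{-c\varepsilon^2\log^2n}\le n^{-3}.\qquad\square$$

**Theorem 3.1** *Fix $c_0>0$. Suppose that Assumption 3 holds, that $P\le n$, and that*
$$G:=\frac n\kappa\cdot\frac{PB}{PB+\Lambda}\ge n^{c_0}.$$
*Then the record of every $(P,B,\Lambda)$-procedure satisfies*
$$d:=\frac1n\,\mathbb E\Big|\mathbb E\Big(\sum_{t=1}^n\xi(X_t)\,\Big|\,R\Big)\Big|^2\le(2+o(1))\frac{PB}{\log_2G},$$
*where the $o(1)$ depends only on $n$ and $c_0$.*

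**Proof.** Since $G\le n$, we may assume $d\ge\beta/\log n$. Fix $0<\varepsilon\le1/10$, and put
$$\tau_0=\lceil\kappa\log^2n\rceil,\qquad\tau_1=\kappa G/\log^2n,\qquad u(\tau)=v(\tau)/\tau.$$
For $\tau\le2\tau_1$, the bound of Lemma 3.2 is $(1+o(1))\beta$.

*Step 1: rough bounds on $u$.* Average Lemma 3.3, with $b=t$, around the circle. With Lemma 3.2 this gives $u(\tau)\le3\beta$ for $\tau_0\le\tau\le2\tau_1$.

For $\tau_0\le\tau\le\tau_1$, write $n=q\tau+\tau'$ with $\tau\le\tau'<2\tau$. Subadditivity gives
$$nd\le v(n)\le nu(\tau)+6\beta\tau.$$
Since $\tau\le n/\log^2n$ and $\beta\le d\log n$, it follows that
$$(1-o(1))d\le u(\tau)\le3d\log n\qquad(\tau_0\le\tau\le\tau_1).\tag{6}$$

*Step 2: $v$ is almost additive on most scales.* Let
$$J=\lfloor\log_2(\tau_1/\tau_0)\rfloor=(1+o(1))\log_2G,$$
and let $u_j=u(2^j\tau_0)$ for $0\le j\le J$. The sequence $u_j$ is nonincreasing.

Choose an integer $r$ with $2^{-r}\le\varepsilon$. Call $j\in[r,J-1]$ *flat* if
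$$u_{j+1}\ge(1-\varepsilon^22^{-r-1})u_{j-r}.$$
By (6), $\sum_j\log(u_{j-r}/u_{j+1})\le(r+1)\log(4\log n)$. Hence $J-O(\log\log n)$ indices are flat.

Let $j$ be flat, and put $\sigma=2^{j-r}\tau_0$, $\bar u=u_{j-r}$ and $\tau^*=2^{r+1}\sigma$. For $\tau=i\sigma$ with $2^r<i\le2^{r+1}$, subadditivity gives $v(\tau)\le\tau\bar u$ and
$$v(\tau)\ge v(\tau^*)-v(\tau^*-\tau)\ge\tau\bar u-\varepsilon^2\sigma\bar u.$$
Therefore
$$v(\sigma)+v(\tau-\sigma)-v(\tau)\le\varepsilon^2\sigma\bar u.\tag{7}$$

*Step 3: the cost of a flat scale.* Take $a=t-\tau$ and $b=a+\sigma$, and average over $t$. By (5), (7) and the Cauchy–Schwarz inequality, the average of $\mathbb E(W_{ab}\cdot Y_{at})$ is at least $(1-\varepsilon)\sigma\bar u$. Lemma 3.3 yields
$$\frac1n\sum_tI(X_{ab};\mathcal F_{at})\ge\Big(1-\varepsilon-\frac{e^\varepsilon}2\Big)\frac{\bar u}i-\frac1n\ge\Big(\frac12-2\varepsilon\Big)\frac{\bar u}i-\frac1n.\tag{8}$$
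As $i$ varies, the arcs $(a,b]$ partition $(t-2^{j+1}\tau_0,\,t-2^j\tau_0]$, and $\sum_i1/i\ge\log2-\varepsilon$.

*Step 4: the costs add.* Fix $t$ and put $a_0=t-2^J\tau_0$. The arcs of Step 3, over all flat $j$, are disjoint and lie in $(a_0,t]$. For each of them, $M_a$ is a function of $R$, $M_{a_0}$ and $X_{a_0a}$. The chain rule and the independence of the observations give
$$I(X_{a_0t};\mathcal F_{a_0t})\ge\sum_{(a,b]}I(X_{ab};\mathcal F_{a_0t},X_{a_0a})\ge\sum_{(a,b]}I(X_{ab};\mathcal F_{at}).$$
There are $O(\log n)$ arcs. Average over $t$, and use Lemma 3.2, (6) and (8):
$$(1+o(1))PB\log2\ge\Big(\frac12-2\varepsilon\Big)(\log2-\varepsilon)\,d\log_2G.$$
Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

**Remark 3.1.** The constant 2 cannot be lowered. For fair signs, with $k=\kappa=P=1$ and $\Lambda=0$, a counter confined to $[-\sqrt n\log n,\sqrt n\log n]$ has $d\to1$ and uses $(\frac12+o(1))\log_2n$ bits.

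**Corollary 3.1** *Let $\psi_1,\dots,\psi_k$, with $k\le\sqrt n$, be orthonormal $C^1$ functions on $[0,1]$ with integral zero. Suppose that $\sum\psi_j^2\le Ck$ and $\sum(\psi_j')^2\le Ck^3$. Let the observations have density $f_\theta=1+\sum\theta_j\psi_j$, where $\|f_\theta-1\|_\infty\le\zeta\le1/2$. Then the Fisher matrix of $R$ satisfies $\mathcal J_{jj}(\theta)\le n/(1-\zeta)$. If moreover $P\le n$ and $G':=nPB/\{k(PB+\Lambda)\}\ge n^{c_0}$, then*
$$\operatorname{tr}\mathcal J(\theta)\le\frac{(2+o(1))\,nPB}{(1-\zeta)\log_2G'}.$$

**Proof.** Write $\psi=(\psi_j)$. The score of $R$ is $\mathbb E_\theta(\sum_t\psi(X_t)/f_\theta(X_t)\mid R)$, and Jensen's inequality gives the first bound. The map $\xi=(1-\zeta)^{1/2}\psi/f_\theta$ has Lipschitz constant at most $Ck^2$, because $|\theta|\le\zeta$. It therefore satisfies Assumption 3 with $\kappa=Ck$, and Theorem 3.1 applies. $\square$

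## 4 Integrated mean squared error and optimal bin width under a memory constraint

In this section and the next, $B\ge\log_2(n+1)$ and $\Lambda=\lfloor\sqrt n\rfloor$. For $\nu=n$ or $\nu=n/\log n$, put
$$k(\nu)=\big\lceil\min\{\nu^{1/(2s+1)},(\nu D)^{1/(2s+2)}\}\big\rceil.$$
For large $n$, the number $k=k(\nu)$ satisfies
$$k^{2s+2}\asymp\nu\min(k,D),\qquad n^{1/7}\le k\le2n^{1/3}.\tag{9}$$

For the lower bounds, fix a smooth function $\psi_0$ supported in $(0,1)$, with $\int\psi_0=0$ and $\int\psi_0^2=1$. Put
$$\psi_j(x)=\sqrt k\,\psi_0(kx-j+1),\qquad f_\theta=1+\sum_{j=1}^k\theta_j\psi_j,\qquad|\theta_j|\le\delta:=ak^{-s-1/2}.\tag{10}$$
If the constant $a\in(0,1]$ is small, then $\frac12\le f_\theta\le\frac32$, and the i.i.d. field with density $f_\theta$ belongs to $\mathcal H_s$. Our lower bounds are bounds on Bayes risks, so it suffices to prove them for each fixed $\omega$.

**Theorem 4.1** *Let $s\in\{1,2\}$ and $\rho>2N$. Uniformly in $P\ge1$ and $B\ge\log_2(n+1)$,*
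$$\inf_{\hat f}\sup_{\mathcal H_s}\mathbb E\int_0^1(\hat f-f)^2\asymp n^{-2s/(2s+1)}+\Big(\frac{\log n}{nPB}\Big)^{s/(s+1)},$$
*where the infimum is over $(P,B,\lfloor\sqrt n\rfloor)$-procedures. The frequency polygon of Lemma 2.1 with bin width $1/k(n)$ attains this rate.*

**Proof.** Take $k=k(n)$, so that the right side is of order $k^{-2s}$. By Lemma 2.1 and (9), $n'\ge ck^{2s+1}$. By (3) and Lemma 2.2, the IMSE of $f_n$ is at most $C(k^{-2s}+k/n')\le Ck^{-2s}$.

For the lower bound, use the family (10). We claim that
$$\operatorname{tr}\mathcal J(\theta)\le Cn\min(k,D).$$
For $D\ge k$, this follows from the first bound of Corollary 3.1. For $D<k$ we have $P\le n$ and $G'\ge n/\{k(1+\sqrt n)\}\ge n^{1/8}$, so the second bound applies.

Give the $\theta_j/\delta$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$, and put $\hat\theta_j=\int\hat f\psi_j$. Bessel's inequality, Lemma 2.4, convexity and (9) give
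$$\mathbb E\int(\hat f-f_\theta)^2\ge\sum_j\frac1{\mathbb E\mathcal J_{jj}+\pi^2\delta^{-2}}\ge\frac{k^2}{Cn\min(k,D)+\pi^2k\delta^{-2}}\ge ck^{-2s}.\qquad\square$$

**Example 4.1.** Take $s=2$ and $P=1$.

(i) The rate $n^{-4/5}$ is attainable if and only if $B$ is at least of order $n^{1/5}\log n$. The ordinary frequency polygon uses memory of exactly this order, and needs no tape.

(ii) With the memory of a single counter, the optimal bin width has order $n^{-1/6}$ and the minimax IMSE has order $n^{-2/3}$.

## 5 Uniform convergence under a memory constraint

For the uniform error we need a bound on Kullback–Leibler divergences. For $\theta\in\{-\delta,\delta\}^k$, let $\theta^j$ be obtained by changing the sign of $\theta_j$. Let $K_j(\theta)$ be the divergence of the law of $R$ under $f_\theta$ from its law under $f_{\theta^j}$.

**Lemma 5.1** *In the family (10), with $k=k(n/\log n)$ and $n$ large,*
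$$\sum_{j=1}^kK_j(\theta)\le Cn\delta^2\min(k,D),$$
*where $C$ does not depend on $a$.*

**Proof.** The divergence for the whole sample is at most $Cn\delta^2$. This settles the case $D\ge k$.

Let $D<k$. Cut the scan into $q=\lfloor n/k^2\rfloor$ blocks, with lengths between $k^2$ and $2k^2$. Modify the procedure so that it also writes its state at the end of every block, in every pass. The new record $R'$ determines $R$, so it suffices to bound the divergences for $R'$.

The new tape has at most $\sqrt n+qPB$ bits. Hence $G'\ge c\min(\sqrt n/k,k)\ge n^{1/8}$. By Corollary 3.1, the Fisher matrix $\mathcal J'$ of $R'$ satisfies
$$\operatorname{tr}\mathcal J'(\theta)\le CnD.\tag{11}$$

Fix $j$, and take expectations under $f_\theta$. Put $g=-2\theta_j\psi_j/f_\theta$. For block $l$, put
$$Z_l=\prod_t(1+g(X_t)),\qquad S_l=\sum_tg(X_t),$$
and let $\bar Z_l,\bar S_l$ be their conditional expectations given $R'$. By Lemma 3.1 the blocks are independent given $R'$. Therefore the likelihood ratio of $R'$ is $\prod_l\bar Z_l$, and the $\bar S_l$ are orthogonal. It follows that
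$$K_j(\theta)\le\sum_l\mathbb E(\bar Z_l-1-\log\bar Z_l),\qquad\sum_l\mathbb E\bar S_l^2=4\delta^2\mathcal J'_{jj}(\theta).\tag{12}$$

For $y>0$,
$$y-1-\log y\le\frac{(y-1)^2}y\le2(y-1)^2+\frac{4(y-1)^4}y,$$
and the last term is convex in $y$. By Jensen's inequality,
$$\mathbb E(\bar Z_l-1-\log\bar Z_l)\le4\mathbb E\bar S_l^2+4\mathbb E(Z_l-1-S_l)^2+4\mathbb E\frac{(Z_l-1)^4}{Z_l}.\tag{13}$$

Put $x=k^2\delta^2$, so that $x\le1/k$. We have $\mathbb Eg=0$, $\mathbb Eg^2\le8\delta^2$ and $|g|\le\min(\frac12,C\sqrt x)$. For a block of length $\tau$,
$$\mathbb E(Z_l-1-S_l)^2=(1+\mathbb Eg^2)^\tau-1-\tau\mathbb Eg^2\le Cx^2.$$
Next, $x^{-1/2}\log Z_l$ is a sum of at most $2k^2$ independent terms. These are bounded by $C$, and their means and second moments are $O(k^{-2})$. Hence $\mathbb E\exp(4x^{-1/2}|\log Z_l|)\le C$. Since $(y-1)^4/y\le(\log y)^4e^{3|\log y|}$, the last term of (13) is also at most $Cx^2$.

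Thus $K_j(\theta)\le16\delta^2\mathcal J'_{jj}(\theta)+Cqx^2$, where $qx^2\le n\delta^2/k$. Sum over $j$, and use (11) and $D\ge1$. $\square$

**Theorem 5.1** *Let $s\in\{1,2\}$ and $\rho\ge4N$. Uniformly in $P\ge1$ and $B\ge\log_2(n+1)$,*
$$\inf_{\hat f}\sup_{\mathcal H_s}\mathbb E\|\hat f-f\|_\infty\asymp\Big(\frac{\log n}n\Big)^{s/(2s+1)}+\Big(\frac{\log^2n}{nPB}\Big)^{s/(2s+2)},$$
*where the infimum is over $(P,B,\lfloor\sqrt n\rfloor)$-procedures. The frequency polygon of Lemma 2.1 with bin width $1/k(n/\log n)$ attains this rate.*

**Proof.** Take $k=k(n/\log n)$. The right side has order $k^{-s}$, and $n'\ge ck^{2s+1}\log n$.

*Upper bound.* Partition the lattice into cubes of side $p=\lfloor k^{s/N}\rfloor$. Sort them by parity into $2^N$ families, so that two cubes of one family are at distance at least $p$. Split each $\nu_j-\mathbb E\nu_j$ into the contributions of the cubes, and apply Lemma 2.3 within each family.

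For one bin, the expected total coupling error is at most $Cn'p^{N-\rho}$. The independent copies are bounded by $k^s$. By Lemma 2.2, their variances add up to at most $Cn'/k$. Bernstein's inequality and a union bound over bins and families give
$$\mathbb E\max_j|\nu_j-\mathbb E\nu_j|\le C\big\{(n'k^{-1}\log k)^{1/2}+k^s\log k+kn'p^{N-\rho}\big\}.$$
Multiply by $k/n'$. The first two terms become $O(k^{-s})$. The third becomes $O(k^{2+s-s\rho/N})$, which is $O(k^{-s})$ because $\rho\ge4N$. Together with (3), this proves the upper bound.

*Lower bound.* Let $\theta$ be uniform on $\{-\delta,\delta\}^k$, and let $j$ be independent and uniform on $\{1,\dots,k\}$. Let $\hat\theta$ be a vertex minimizing $\|\hat f-f_{\hat\theta}\|_\infty$. Let $\pi_0$ be the probability of $\{\hat\theta=\theta\}$ when the data have density $f_\theta$.

When the data have density $f_{\theta^j}$, the index $j$ is independent of $\theta^j$ and the data. The same event then has probability at most $1/k$. The data processing inequality, Lemma 5.1 and (9) give
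$$\pi_0\log k-\log2\le\frac1k\,\mathbb E\sum_jK_j(\theta)\le Ca^2\log n.$$
For small $a$ and large $n$, this forces $\pi_0\le1/2$. On $\{\hat\theta\ne\theta\}$ we have $\|\hat f-f_\theta\|_\infty\ge\delta\sqrt k\,\|\psi_0\|_\infty\ge ak^{-s}$. $\square$

**Example 5.1.** For Lipschitz densities, the rate $(\log n/n)^{1/3}$ is attainable if and only if $PB$ is at least of order $n^{1/3}(\log n)^{2/3}$. This is again the order of the size of the histogram behind the ordinary frequency polygon.

## 6 Exact asymptotics of the minimax IMSE

Let $\phi_{2l-1}(x)=\sqrt2\cos2\pi lx$ and $\phi_{2l}(x)=\sqrt2\sin2\pi lx$. For real $s\ge1$ and $Q>0$, let $\mathcal S_s(Q)$ be the class of fields satisfying Assumptions 1 and 2 whose density $f=1+\sum\theta_j\phi_j$ obeys
$$\sum_ja_j^2\theta_j^2\le Q,\qquad a_j=(2\pi\lceil j/2\rceil)^s.$$
For $s=2$, this says that the periodic extension of $f$ has roughness $\int_0^1(f'')^2\le Q$.

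Put $m=n^{1/(2s+1)}$. For $\lambda\ge0$ and $0<x<1$, define $w(x)=1-x^s$ and $g_\lambda(x)=\max\{w(x),\lambda\}$. Define also
$$T_\lambda=\Big(\frac Q{\pi^{2s}\int_0^1x^sg_\lambda}\Big)^{1/(2s+1)},\qquad\gamma_\lambda=T_\lambda\int_0^1\frac w{g_\lambda},\qquad\Pi_\lambda=T_\lambda\int_0^1g_\lambda.$$
These are continuous in $\lambda$, and $\gamma_\lambda$ decreases strictly from $\gamma_0=T_0$ to $0$. By the definition of $T_\lambda$,
$$\Pi_\lambda=Q(\pi T_\lambda)^{-2s}+T_\lambda\int_0^1wg_\lambda.\tag{14}$$
The number
$$\Pi_0=\min_{T>0}\Big\{Q(\pi T)^{-2s}+T\int_0^1w^2\Big\}=\{(2s+1)Q\}^{1/(2s+1)}\Big(\frac s{\pi(s+1)}\Big)^{2s/(2s+1)}$$
is Pinsker's constant. By (14), $\Pi_\lambda>\Pi_0$ for every $\lambda>0$.

Throughout this section $P$ is fixed, $\Lambda=0$, and
$$PB\sim\gamma\,\frac s{2s+1}\,n^{1/(2s+1)}\log_2n,\qquad0<\gamma<\infty.\tag{15}$$
Let $\lambda(\gamma)$ solve $\gamma_\lambda=\gamma$ if $\gamma<\gamma_0$, and put $\lambda(\gamma)=0$ otherwise.

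The lower bound combines Corollary 3.1 with the approach of Belitser and Levit (1995) to Pinsker's theorem.

**Lemma 6.1** *Under (15), every $(P,B,0)$-procedure has maximal IMSE over $\mathcal S_s(Q)$ at least $(\Pi_{\lambda(\gamma)}-o(1))m/n$.*

**Proof.** Write $\lambda=\lambda(\gamma)$ and $T=T_\lambda$. Put $x_j=j/(Tm)$, $w_j=w(x_j)$ and $g_j=g_\lambda(x_j)$. Fix a small $\varepsilon>0$.

For the indices with $\varepsilon\le x_j\le1-\varepsilon$, let
$$\theta_j=\{g_j/(nx_j^s)\}^{1/2}U_j.$$
Here the $U_j$ are i.i.d., with a compactly supported $C^1$ density of mean zero, variance one and Fisher information at most $1+\varepsilon$. Set the other coefficients to zero. Sums below run over the retained indices, and the observations are i.i.d. with density $f_\theta=1+\sum\theta_j\phi_j$.

We have $\|f_\theta-1\|_\infty\le Cm/\sqrt n\to0$. By Chebyshev's inequality, $\sum a_j^2\theta_j^2$ tends in probability to
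$$\pi^{2s}T^{2s+1}\int_\varepsilon^{1-\varepsilon}x^sg_\lambda<Q.$$
Let $\hat\theta_j$ be $\int\hat f\phi_j$, clipped to the smallest interval containing the support of $\theta_j$. Then $\sum(\hat\theta_j-\theta_j)^2$ is bounded both by $\int(\hat f-f_\theta)^2$ and by $Cm/n$. The maximal IMSE is therefore at least $\sum\mathbb E(\hat\theta_j-\theta_j)^2-o(m/n)$.

Fix $\omega$, and put $e_j=\mathbb E\mathcal J_{jj}(\theta)/\{(1+\varepsilon)n\}$. In Corollary 3.1 we have $\log_2G'\sim\frac{2s}{2s+1}\log_2n$. Hence, for large $n$,
$$e_j\le1,\qquad\sum e_j\le\gamma m.$$
By Lemma 2.4 and the tangent inequality at $e_j^*=w_j/g_j$,
$$(1+\varepsilon)n\,\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{e_j+x_j^s/g_j}\ge g_j-g_j^2(e_j-e_j^*)\ge g_j-\lambda^2(e_j-e_j^*).$$
The last step holds because either $g_j=\lambda$, or $g_j>\lambda$ and $e_j^*=1\ge e_j$.

Sum over $j$ and divide by $m$. Let $n\to\infty$, and then $\varepsilon\to0$. The resulting bound is $\Pi_\lambda-\lambda^2(\gamma-\gamma_\lambda)$, which equals $\Pi_\lambda$. $\square$

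**Lemma 6.2** *Suppose that (15) holds, $\lambda>0$ and $\gamma_\lambda<\gamma$. Then some $(P,B,0)$-procedure has maximal IMSE over $\mathcal S_s(Q)$ at most $(\Pi_\lambda+o(1))m/n$.*

**Proof.** Keep the notation $T,x_j,w_j,g_j$ for this $\lambda$, and put $h=\lfloor m/\log n\rfloor$. Let $n_j=n$ for $j\le h$, and $n_j=\lceil nw_j/g_j\rceil\le n$ for $h<j<Tm$.

*Step 1: the estimator.* Given sets $A_j$ of $n_j$ sites, put
$$\tilde f=1+\sum_{j<Tm}\Big(\frac{w_j}{n_j}\sum_{t\in A_j}\phi_j(X_t)\Big)\phi_j.$$
Since $a_j\ge(\pi j)^s$, its integrated squared bias is at most $Q(\pi Tm)^{-2s}$.

Let $c_j(\mathbf i)=|\operatorname{cov}(\phi_j(X_{\mathbf 0}),\phi_j(X_{\mathbf i}))|$ and $\Gamma_j=\sum_{\mathbf i\ne\mathbf 0}c_j(\mathbf i)$. Assumption 1 gives $c_j(\mathbf i)\le C\|\mathbf i\|^{-\rho}$, so $\Gamma_j\le C$. Assumption 2 and Bessel's inequality on $[0,1]^2$ give $\sum_jc_j(\mathbf i)^2\le C$. By dominated convergence,
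$$\sum_{j<Tm}\Gamma_j\le C\sum_{\mathbf i\ne\mathbf 0}\min(\sqrt m,\,m\|\mathbf i\|^{-\rho})=o(m).$$

For every set $A$ of sites,
$$\operatorname{var}\sum_{t\in A}\phi_j(X_t)\le\operatorname{Card}(A)\,(\mathbb E\phi_j^2(X_1)+\Gamma_j).\tag{16}$$
Here $\mathbb E\phi_j^2(X_1)=1+O(j^{-s})$, and $w_j^2/n_j\le w_jg_j/n$ for $j>h$. The integrated variance is thus at most $(T\int wg_\lambda+o(1))m/n$. By (14), $\tilde f$ has the required IMSE. It remains to compute a close enough approximation of $\tilde f$ with $B$ bits.

*Step 2: the schedule.* We use the wrap-around rule of McNaughton (1959). Put
$$\ell=\Big\lceil\sum_{h<j<Tm}n_j/(nP)\Big\rceil=(\gamma_\lambda/P+o(1))m.$$
Lay segments of lengths $n_j$, $h<j<Tm$, end to end. Cut the result into at most $\ell P$ rows of length $n$, and assign at most $\ell$ rows to each pass.

Each such $j$ receives one or two intervals of $\{1,\dots,n\}$, called its *pieces*. They are disjoint because $n_j\le n$, and their union is taken as $A_j$. At any date, at most $\ell$ pieces are begun and unfinished.

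*Step 3: rounding.* Truncate the observations to $\lceil5\log_2n\rceil$ binary digits. Accumulate the sums with $j\le h$ during the first pass, each term to precision $n^{-4}$. This takes $O(m)$ bits and causes negligible errors.

Keep a buffer of $h$ observations, which takes another $O(m)$ bits. When it is full, and at the end of each pass, add its contributions to the pieces concerned and empty it. Then round the sum of each unfinished piece to a multiple of $\sqrt h/\log n$, and that of each newly finished piece to a multiple of $\sqrt n/\log n$. Each rounding is to one of the two neighbouring multiples, at random and without bias.

The rounding errors of one coefficient form a martingale, with total variance at most
$$C\Big(\frac nh\cdot\frac h{\log^2n}+\frac n{\log^2n}\Big)=o(n).$$
Since $w_j/n_j\le C/n$, they add $o(m/n)$ to the IMSE.

*Step 4: overflow.* If an update would make the squares of the stored sums of the pieces add up to more than
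$$\Theta=nm(\log n)^{4s+1},$$
abandon all pieces and estimate every $\theta_j$ with $j>h$ by zero.

We have $\sum_{j>h}\theta_j^2\le C(m/n)(\log n)^{2s}$. Consider the computation without abandonment. By (16), Lemma 2.5 and Doob's inequality for the rounding errors, the expected maximum of the sum of squares is at most
$$C\sum_{h<j<Tm}(n^2\theta_j^2+n\log^2n)\le Cnm(\log n)^{2s}.$$
So abandonment has probability at most $C(\log n)^{-2s-1}$. It increases the loss by at most $\sum_{j>h}\theta_j^2$, and hence the IMSE by $o(m/n)$.

*Step 5: counting bits.* Each stored sum is an integer multiple $z$ of its unit. With a length prefix, it takes $\log_2(1+|z|)+O(\log\log n)$ bits. The date determines which pieces are stored.

For the unfinished pieces, $\sum z^2\le\Theta\log^2n/h\le n(\log n)^C$. By concavity, they take at most
$$\tfrac12\ell\log_2(n/m)+O(m\log\log n)$$
bits. For the $O(m)$ finished pieces, $\sum z^2\le m(\log n)^C$, so they take $O(m\log\log n)$ bits. The total is at most
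$$\Big(\frac{\gamma_\lambda}P+o(1)\Big)\frac s{2s+1}\,m\log_2n,$$
which is less than $B$ for large $n$. $\square$

**Theorem 6.1** *Let $s\ge1$ and $\rho>2N$. Let $P$ be fixed, and let $B$ satisfy (15). Then*
$$\lim_{n\to\infty}n^{2s/(2s+1)}\inf_{\hat f}\sup_{\mathcal S_s(Q)}\mathbb E\int_0^1(\hat f-f)^2=\Pi_{\lambda(\gamma)},$$
*where the infimum is over $(P,B,0)$-procedures. The limit equals Pinsker's constant if and only if*
$$\gamma\ge\gamma_0=\Big(\frac{(s+1)(2s+1)Q}{s\,\pi^{2s}}\Big)^{1/(2s+1)}.$$

**Proof.** Combine Lemmas 6.1 and 6.2, letting $\lambda\downarrow\lambda(\gamma)$ in the latter. The last assertion holds because $\Pi_\lambda>\Pi_0$ for $\lambda>0$. $\square$

**Example 6.1.** For one pass and periodic densities of roughness at most $Q$, the threshold for Pinsker's constant is
$$B\sim\frac25\Big(\frac{15\,Q}{2\pi^4}\Big)^{1/5}n^{1/5}\log_2n\quad\text{bits}.$$
With any smaller constant in front, every one-pass procedure without a tape has a strictly larger asymptotic maximal IMSE.
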